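# Signaling Through the Meter: Tight Welfare Rates for Self-Sufficient Energy Sharing Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The energy-sharing Automated Market Maker (AMM) of Fabi, Nadkarni, Leone and Ferreira collects no bids, and its welfare benchmark lies below the ex-post optimum of the VCG mechanism. We determine how much of this gap prosumers can close by reacting to public market data. We study one epoch of fixed length with $N$ prosumers of independent types. They can balance their flows on average, but not with fixed plans, and they value stored energy at a common price between the grid tariffs. Public data are rounded at the scale of one prosumer's flow.

Without feedback the gap is $\Theta(\sqrt N)$. If prosumers observe the quotes of a thick market, the smallest gap is $\Theta(N^{\alpha/2})$, where $\alpha\in(0,1]$ is a rank invariant of their feasible sets. With the best fixed list of Lipschitz aggregates it is $\Theta(N^{1/(2m)})$, where $m$ is the session by which private uncertainty must reach the meters. In a battery model with i.i.d. bounded shocks, the two exponents coincide and fall through $1/2,1/4,1/6,\dots$ as storage grows. The lower bounds hold for all strategies. The upper bounds require a generic slackness condition, and the price-based strategy is an approximate equilibrium of the linear AMM.

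## 1 Introduction

A community of households with solar panels and batteries can cover its needs on average and still trade with the grid in every session. Each household knows only its own forecast, so the individual deviations do not cancel exactly. The residual is exported at a low tariff or imported at a high one. A central scheduler could remove it, but would first have to collect everyone's private data.

Fabi et al. (2025) propose an AMM that collects no such data. It reads the meters after each session and sets prices from the ratio of supply to demand. They compare the best welfare of prosumers who plan from their own types with that of a fully informed planner, $\mathcal W_{\rm AMM}\le\mathcal W_{\rm VCG}$, and read the difference as the cost of privacy and decentralization. They also prove that welfare per capita converges to a mean-field limit, without a rate.

Their prosumers fix a whole day's plan in advance. The AMM, however, produces a new quote in every session, and that quote depends on what all prosumers have just done. It can therefore carry messages.

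Suppose that batteries can absorb the first session's uncertainty but not the second's. In the first session, let each prosumer shift her flow by $N^{-1/4}$ times the amount she will have to trade in the second. This creates an imbalance of order $N^{1/4}$. The quote then reveals the coming total to within $O(N^{1/4})$, and everybody offsets an equal share of it. The loss falls from order $N^{1/2}$ to order $N^{1/4}$, and nobody has submitted a bid. This paper finds the limit of such improvements.

### 1.1 Contribution and Paper Structure

Section 2 sets out the model: a single epoch, independent types, a linear value of stored energy, and public data of finite resolution. Section 3 defines self-sufficient communities and attaches two numbers to them, the *rank density* $\alpha$ and the *autonomy* $m$. At the resolution of one prosumer's flow, our results for these communities are as follows.

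| Information during the epoch | Smallest gap to VCG | Further assumptions |
|---|---|---|
| None, as in Fabi et al. | $\Theta(N^{1/2})$ | none |
| The AMM's quotes | $\Theta(N^{\alpha/2})$ | thickness; regularity for the upper bound |
| Best fixed list of Lipschitz aggregates | $\Theta(N^{1/(2m)})$ | regularity for the upper bound |

Section 4 treats price feedback. The construction perturbs the prosumers' plans so that the aggregate flow follows an explosive autoregression with tiny innovations. The lower bound shows that every price path with small imbalances is unlikely, and that there are too few such paths.

Section 5 lets the aggregator publish any fixed list of Lipschitz aggregates, including total supply and demand. We show that no such list beats $N^{1/(2m)}$, and that adding one Fourier coefficient of the meter readings to the volumes attains this rate. Section 6 computes both exponents for batteries. It also shows that every rational $\alpha\in(0,1]$ occurs.

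The lower bounds cover all strategies, so they apply to every equilibrium of every payment rule with the given feedback. The upper bounds show what is feasible. We prove that the price-based strategy has vanishing regret, but not that it is an exact equilibrium. All proofs are in the Appendix.

### Related Work

**Energy Communities.** Our market and prosumer constraints come from Fabi et al. (2025). We do not use their equivalence between equilibria and planner optima. Closest to our question, Eschenbaum and Greber (2026) find numerically that observing past prices improves price-taking outcomes and aggravates market power. Fabi and Leloup (2026) compare computed equilibria with a planner. Jeon et al. (2026) prove asymptotic optimality of price-based scheduling in a light-traffic regime, where the community price settles at the export tariff. We study the balanced regime, where errors of both signs are costly. To our knowledge, the two feedback exponents are new.

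**Signaling Through Actions.** That controls can serve as messages goes back to Witsenhausen (1968). See also Gossner et al. (2006), Grover and Sahai (2010), and Chen and Gündüz (2026). The geometric amplification in our strategies is the idea of Schalkwijk and Kailath (1966), whose link to unstable linear systems is developed by Elia (2004). Using a channel's own addition to compute a sum is studied by Nazer and Gastpar (2007). Hiding data in the low-order digits of an action appears in Bismut (1973) and Sandell and Athans (1974). What we add is the scheduling of many sums against deadlines, the two invariants, and the matching lower bounds.

**Information Requirements of Coordination.** Cummings et al. (2016) bound the number of bits that an informed coordinator must broadcast to a large population. Here nobody is informed, and messages travel through physical flows. Our counting argument resembles those behind data-rate theorems (Nair and Evans, 2004). Its probabilistic input is a classical concentration-function estimate (Esseen, 1966).

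## 2 The Market with Public Feedback

### 2.1 Prosumers and Welfare

An epoch has a fixed number $T$ of sessions, and we condition on the public weather state. There are $J$ publicly known classes with $N/J$ prosumers each. Other rational proportions are obtained by repeating classes.

At the start of the epoch, prosumer $n$ of class $j$ learns her type $\theta_n\sim F_j$, independently of the others. She chooses a netput path $x_n=(x_{n1},\dots,x_{nT})$ in a nonempty compact convex set
$$\mathcal A(\theta_n)\subset[-X,X]^T,\qquad X\ge1.$$
This covers the battery, flexible-load and connection constraints of Fabi et al. All maps are assumed measurable. Aggregate supply, demand and imbalance are
$$s_t=\sum_n x_{nt}^+,\qquad d_t=\sum_n x_{nt}^-,\qquad Y_t=s_t-d_t .$$

The grid buys at $\underline\lambda_t$ and sells at $\overline\lambda_t$. We take the continuation value of energy left in a battery to be $\rho$ per unit, where $\underline\lambda_t<\rho<\overline\lambda_t$ for all $t$. Total consumption is fixed by the type, so a prosumer's continuation value is a function of her type minus $\rho\sum_t x_{nt}$. Welfare is grid profit plus continuation values. Up to a term that no action affects, it equals
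$$-\sum_{t=1}^T\mathcal L_t(Y_t),\qquad \mathcal L_t(Y)=(\rho-\underline\lambda_t)Y^++(\overline\lambda_t-\rho)Y^-. \tag{1}$$
The benchmark $\mathcal W_{\rm VCG}$ is the expected welfare of a planner who sees all types.

### 2.2 Feedback and Strategies

After session $t$ the aggregator publishes a reading $\tau_t$ of resolution $q=q(N)\ge1$. Throughout,
$$M=\sqrt N/q\longrightarrow\infty .$$
The rates in the Introduction are for $q=1$. Bills are settled after the epoch and convey nothing during it.

**Definition 1 (Feedback).** Under *price feedback*, the ratio $y_t=s_t/d_t$ is published with tick $q/N$:
$$\tau_t=\lfloor N(y_t-1)/q\rfloor .$$
Under *aggregate feedback* with Lipschitz statistics $f_1,\dots,f_D:[-X,X]\to\mathbb R$, which do not depend on $N$,
$$\tau_t=\Big(\Big\lfloor q^{-1}\sum_n f_i(x_{nt})\Big\rfloor\Big)_{i\le D}.$$

The quotes of any homogeneous AMM, computed from the rounded ratio, reveal at most the price reading. The linear bonding curve of Fabi et al.,
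$$c_t(y)=\rho+(\overline\lambda_t-\rho)(1-y)^+,\qquad r_t(y)=\rho-(\rho-\underline\lambda_t)(1-1/y)^+, \tag{2}$$
reveals it exactly, because $y\mapsto(r_t,c_t)$ is injective. Aggregate feedback with the statistics $x^+$ and $x^-$ covers every quote computed from rounded volumes.

**Definition 2 (Strategy and Gap).** A *strategy* assigns a plan $x_n^\tau\in\mathcal A(\theta_n)$ to each transcript $\tau=(\tau_1,\dots,\tau_T)$. The plan depends on $\theta_n$ and private coins, and $x_{nt}^\tau$ depends on $\tau$ only through $\tau_1,\dots,\tau_{t-1}$. The *gap* of a feedback regime is $\mathcal W_{\rm VCG}$ minus the supremum of expected welfare over strategy profiles.

We write $\Gamma_{\rm none}$, $\Gamma_{\rm price}$ and $\Gamma_f$ for the gaps. Strategies may be nonlinear and may differ within a class. Public coins would add nothing, since one can fix their best realization.

## 3 Two Invariants of a Community

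A *schedule* is a list $u=(u_1,\dots,u_J)$ of maps with $u_j(\theta)\in\mathcal A(\theta)$ for $F_j$-almost every $\theta$ and $\sum_j\mathbb E u_j=0$. It has *slack* $\varepsilon>0$ if $u_j(\theta)+[-\varepsilon,\varepsilon]^T\subset\mathcal A(\theta)$ almost surely. Let
$$\mathsf V(u)=\frac1J\sum_j\operatorname{Cov}(u_j),$$
and let $R_t(u)$ be the rank of the leading $t\times t$ block of $\mathsf V(u)$. Thus $R_t(u)$ counts the linearly independent private quantities that reach the meters in the first $t$ sessions.

**Assumption 1 (Self-Sufficiency with Private Risk).** Some schedule has slack, and every schedule has $\mathsf V(u)\ne0$.

The second condition only excludes communities that can balance exactly with fixed plans.

**Definition 3.** The *rank density* and the *autonomy* are
$$\alpha=\min_u\max_{t\le T}\frac{R_t(u)}t,\qquad m=\max_u\min\{t:R_t(u)\ge1\},$$
where $u$ ranges over schedules.

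Under Assumption 1, $m\le T$ and $1/m\le\alpha\le1$. Moreover $\alpha<1$ exactly when $m\ge2$, since $R_1=0$ implies $R_t\le t-1$.

**Assumption 2 (Regularity).** Each of the two optima in Definition 3 is attained by a schedule with slack.

**Assumption 3 (Thickness).** For some $\kappa>0$, almost surely, $d_t\ge\kappa N$ for all $t$ and all feasible plans.

Regularity is needed only for the upper bounds with feedback. Thickness is needed only for price feedback, and holds if one class must always buy some minimum amount.

**Remark on Regularity.** Enlarge every $\mathcal A(\theta)$ by the cube $[-\nu,\nu]^T$. Both invariants are monotone in $\nu$ and take finitely many values, allowing $\alpha=0$ and $m=\infty$. A schedule for a smaller $\nu$ has slack for a larger one. Hence Assumption 2 fails for at most finitely many $\nu>0$.

We first measure the gap when plans are fixed in advance.

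**Proposition 1 (No Feedback).** *Under Assumption 1, $\Gamma_{\rm none}=\Theta(\sqrt N)$.*

## 4 Price Feedback

**Proposition 2 (Exact Order under Price Feedback).** *Under Assumptions 1 and 3, $\Gamma_{\rm price}=\Omega(qM^\alpha)$. If Assumption 2 also holds, then*
$$\Gamma_{\rm price}=\Theta(qM^\alpha)=\Theta\big(q^{1-\alpha}N^{\alpha/2}\big).$$

Both directions come from the same accounting. An unknown aggregate has about $M$ distinguishable values, and $R_t$ such aggregates reach the meters by session $t$. If imbalances are at most $q\Lambda$, each reading has about $\Lambda$ possible values. The readings can keep up only if $\Lambda^t$ is at least of order $M^{R_t}$ for every $t$. The best schedule therefore gives $\Lambda=M^\alpha$.

Under the three assumptions, the order $\sqrt N$ can thus be improved if and only if $m\ge2$. The improvement factor $M^{1-\alpha}$ fades as the tick approaches $N^{-1/2}$.

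### 4.1 The Signaling Strategy

If $\alpha=1$, prosumers simply follow a schedule. Otherwise, take a schedule $u$ that attains $\alpha$ and has slack $\varepsilon$. Put $\bar u_j=\mathbb Eu_j$ and $\Lambda=M^\alpha$. Lemma 5 in the Appendix constructs functions $g_t$ of class and type, centered in each class, and coefficients $a_{tl}=O(\Lambda)$ such that
$$|\bar u_{jt}+g_t-u_{jt}|\le\frac\varepsilon2,\qquad \Big\|g_t-\sum_{l<t}a_{tl}g_l\Big\|_\infty=O(\Lambda/M). \tag{3}$$
Each planned flow is then almost a linear function of the earlier ones, with the same coefficients for everybody. The aggregate inherits this relation and can be forecast from past prices.

Let $j(n)$ be the class of $n$, and let $\bar d_t=\sum_n\mathbb E(\bar u_{j(n)t}+g_t(\theta_n))^-$.

> **Algorithm 1 (Signaling Through the Price).** In each session $t=1,\dots,T$, prosumer $n$ does the following.
> 1. Compute the public forecast $p_t=\sum_{l<t}a_{tl}\hat S_l$.
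> 2. Let $\Delta_t$ be $p_t/N$ clipped to $[-\varepsilon/2,\varepsilon/2]$.
> 3. Trade $x_{nt}=\bar u_{j(n)t}+g_t(\theta_n)-\Delta_t$.
> 4. Read $\tau_t$ and set $\hat S_t=p_t+q\tau_t\bar d_t/N$.

Here $\hat S_t$ estimates $\sum_n g_t(\theta_n)$. By slack, the plan is feasible for every transcript.

### 4.2 Incentives

**Proposition 3 (Vanishing Regret).** *Suppose Assumptions 1–3 hold and bills are settled by (2) at the exact ratios. In the profile of Section 4.1, no prosumer can raise her ex-ante expected payoff by more than $O(qM^\alpha/N)$ by deviating. This allows for her effect on prices and on the later actions of others.*

The profile is therefore an approximate equilibrium of an unmodified, budget-balanced AMM.

## 5 Arbitrary Aggregate Feedback

The aggregator reads every meter, so it could publish more than a price. The counting argument then weakens, because a session with a small imbalance can have many different readings. A different obstruction remains.

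**Proposition 4 (Limit of Aggregate Feedback).** *Suppose Assumption 1 holds.*

*(a) For every fixed finite list $f$ of Lipschitz statistics, $\Gamma_f=\Omega(qM^{1/m})$.*

*(b) If Assumption 2 also holds, there is $\eta>0$ such that the statistics $x^+$, $x^-$, $\cos(x/\eta)$ and $\sin(x/\eta)$ give $\Gamma_f=\Theta(qM^{1/m})$.*

The exponent in (a) does not depend on the number of statistics. The reason is that the private variation in flows can only be raised gradually. If it jumps between sessions, a small random group of prosumers was nearly invisible before the jump and creates a large imbalance after it. The variation must rise from scale $q$ to scale $\sqrt N$ within $m$ sessions, so some session multiplies it by a factor of order at least $M^{1/m}$.

Part (b) shows that only this initial rise is expensive. From session $m$ on, each prosumer writes her next flow into the phase of her current one. The trigonometric statistics announce the next total, and later sessions lose only $O(q)$ in expectation.

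## 6 Battery Communities

Consider prosumers with no flexible load, whose generation minus consumption in session $t$ is $\omega_{jt}+\xi_{nt}$. The class profiles are public and satisfy $\sum_j\omega_{jt}=0$. The shocks $\xi_{nt}$ form the private type. They are i.i.d. with mean zero, and the smallest and largest points of their support are $-\sigma$ and $\sigma>0$.

Each battery has capacity $B>0$, starts half full, and has a power limit of at least $B/2$. We assume $X>\max_{j,t}|\omega_{jt}|+\sigma+B$, and that one class of consumers has $\omega_{jt}<-(\sigma+B)$ for all $t$.

**Proposition 5 (The Storage Staircase).** *Assumptions 1–3 hold in both of the following cases.*

*(a) Suppose $B/(2\sigma)<T$ and $B/(2\sigma)$ is not an integer. Then $m=\lceil B/(2\sigma)\rceil$ and $\alpha=1/m$. In particular, for $q=1$,*
$$\Gamma_{\rm none}=\Theta(\sqrt N),\qquad\Gamma_{\rm price}=\Theta\Big(N^{1/(2\lceil B/(2\sigma)\rceil)}\Big),$$
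*and no aggregate feedback achieves a smaller order than the price.*

*(b) Suppose instead that shocks occur only in the last $k$ sessions, where $1\le k\le T$, and that $B<\sigma$. Then $\alpha=k/T$ and $m=T-k+1$.*

In case (a), storage does not change the order of the gap when plans are fixed in advance. With feedback, each additional $2\sigma$ of capacity lowers the exponent.

In case (b), the price can be a poor choice of public statistic. For $T\ge3$, $k=T-1$ and $q=1$, it leaves a gap of order $N^{1/2-1/(2T)}$, whereas four aggregates leave $N^{1/4}$.

## 7 Conclusion

For a self-sufficient community, the welfare cost of doing without bids depends on what the market publishes. Under our assumptions, quotes reduce it from order $\sqrt N$ to order $N^{\alpha/2}$. The best fixed list of Lipschitz aggregates reduces it to order $N^{1/(2m)}$ and no further.

Three questions remain open. The first is whether an exact equilibrium of an AMM attains these rates, given that signaling benefits other prosumers. The second concerns communities that import in some sessions, such as the one simulated by Fabi et al., where small signals may cost nothing. The third is the dependence of the constants on $T$, which we have not optimized and which matters at realistic community sizes.

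## References

Bismut, J.-M. (1973). An example of interaction between information and control: The transparency of a game. *IEEE Transactions on Automatic Control*, 18.

Chen, G. and Gündüz, D. (2026). The control plant as a communication channel: Implicit communication for decentralized LQG control. arXiv:2605.01903.

Cummings, R., Ligett, K., Radhakrishnan, J., Roth, A., and Wu, Z. S. (2016). Coordination complexity: Small information coordinating large populations. *ITCS*. arXiv:1508.03735.

Elia, N. (2004). When Bode meets Shannon: Control-oriented feedback communication schemes. *IEEE Transactions on Automatic Control*, 49.

Eschenbaum, N. and Greber, N. (2026). Market power and platform design in decentralized electricity trading. arXiv:2603.19988.

Esseen, C.-G. (1966). On the Kolmogorov–Rogozin inequality for the concentration function. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 5.

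Fabi, M. and Leloup, B. (2026). Verifiable settlement and pricing for local energy markets: Architecture and deployment on Hyperledger Besu. arXiv:2611.16495.

Fabi, M., Nadkarni, V., Leone, L., and Ferreira, M. X. V. (2025). Automated market making for energy sharing. arXiv:2512.24432.

Gossner, O., Hernández, P., and Neyman, A. (2006). Optimal use of communication resources. *Econometrica*, 74.

Grover, P. and Sahai, A. (2010). Implicit and explicit communication in decentralized control. arXiv:1010.4854.

Jeon, M., Tong, L., and Zhao, Q. (2026). Price-based distributed scheduling of flexible demands in energy communities. arXiv:2607.15570.

Nair, G. N. and Evans, R. J. (2004). Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM Journal on Control and Optimization*, 43.

Nazer, B. and Gastpar, M. (2007). Computation over multiple-access channels. *IEEE Transactions on Information Theory*, 53.

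Sandell, N. R. and Athans, M. (1974). Solution of some nonclassical LQG stochastic decision problems. *IEEE Transactions on Automatic Control*, 19.

Schalkwijk, J. P. M. and Kailath, T. (1966). A coding scheme for additive noise channels with feedback I: No bandwidth constraint. *IEEE Transactions on Information Theory*, 12.

Witsenhausen, H. S. (1968). A counterexample in stochastic optimum control. *SIAM Journal on Control*, 6.

## Appendix: Proofs

Positive constants $C$ and $c$ may change from line to line. They depend on the community, the tariffs, $T$ and the statistics, but not on $N$, $q$ or the strategies. We take $N$ large. We use Hoeffding's inequality in the following form: a sum of $N$ independent centered variables, each bounded by $b$ in absolute value, exceeds $w$ in absolute value with probability at most $2e^{-w^2/(2Nb^2)}$.

### Preliminary Lemmas

**Lemma 1 (Benchmark).** *Under Assumption 1, each gap satisfies*
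$$c\inf\mathbb E\sum_t|Y_t|-o(1)\ \le\ \Gamma\ \le\ C\inf\mathbb E\sum_t|Y_t|,$$
*where the infimum is over the strategy profiles of that regime.*

*Proof.* Take a schedule $u$ with slack $\varepsilon$, and let $Z=\sum_n u_{j(n)}(\theta_n)$, which has mean zero. When $|Z|_\infty\le\varepsilon N$, the planner can assign $u_{j(n)}(\theta_n)-Z/N$ and lose nothing. The complementary event has probability at most $Ce^{-cN}$ and costs at most $CN$. The planner's expected loss is therefore $o(1)$. Finally, $c|Y|\le\mathcal L_t(Y)\le C|Y|$. ∎

The next estimate is classical, and we include its proof for completeness.

**Lemma 2 (Anti-Concentration).** *Let $\zeta_n$ be finitely many independent vectors in $\mathbb R^k$ of Euclidean norm at most $A$, with $\sum_n\operatorname{Cov}(\zeta_n)\succeq vI$ and $v>0$. For all $w\ge1$ and $a\in\mathbb R^k$,*
$$\mathbb P\Big(\Big|\sum_n\zeta_n-a\Big|_\infty\le w\Big)\le C_{k,A}\,(w/\sqrt v)^k .$$

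*Proof.* A product of rescaled Fejér kernels gives a function $\phi\ge0$ with $\phi\ge1$ on $[-1,1]^k$ and
$$\phi(x)=\int_{|z|\le1/(2A)}e^{iz\cdot x}\psi(z)\,dz,\qquad\psi\text{ bounded}.$$
Let $\zeta_n'$ be an independent copy of $\zeta_n$. Since $\cos x\le1-x^2/4$ on $[-1,1]$, for $|z|\le1/(2A)$ we have
$$|\mathbb Ee^{iz\cdot\zeta_n}|^2=\mathbb E\cos\big(z\cdot(\zeta_n-\zeta_n')\big)\le\exp\big(-\tfrac12z^\top\operatorname{Cov}(\zeta_n)z\big).$$
The probability is thus at most
$$\mathbb E\,\phi\Big(\frac{\sum_n\zeta_n-a}{w}\Big)\le\|\psi\|_\infty\int_{\mathbb R^k}e^{-v|z|^2/(4w^2)}dz=C_{k,A}(w/\sqrt v)^k. \qquad∎$$

**Lemma 3 (Robust Ranks).** *Under Assumption 1 there is $\varepsilon_0>0$, independent of $N$, with the following property. Let $x_n\in\mathcal A(\theta_n)$ depend only on $n$'s type and coins, and suppose $|\sum_n\mathbb Ex_n|_\infty\le\varepsilon_0N$. Then $\mathsf V=N^{-1}\sum_n\operatorname{Cov}(x_n)$ satisfies:*

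*(a) $\mathsf V_{tt}\ge\varepsilon_0$ for some $t\le m$;*

*(b) for some $t$ and some $\mathcal I\subset\{1,\dots,t\}$ with $|\mathcal I|\ge\alpha t$, the principal submatrix on $\mathcal I$ obeys $\mathsf V_{\mathcal I}\succeq\varepsilon_0I$.*

*Proof.* Otherwise one of the two claims fails along a sequence of profiles with $\varepsilon_0\to0$. For each profile, let $u_j(\theta)$ be the plan of type $\theta$, averaged over the members of class $j$ and their coins. By convexity, $u_j(\theta)\in\mathcal A(\theta)$. By Jensen's inequality, $J^{-1}\sum_j\operatorname{Cov}(u_j)\preceq\mathsf V$.

The selections of $\mathcal A$ form a bounded, closed, convex subset of $L^2(F_j;\mathbb R^T)$, which is weakly compact. Along a subsequence, $u_j\to u_j^*$ weakly for every $j$, and $\mathsf V\to\mathsf V^*$. Means converge, so $u^*$ is a schedule. The variance of each linear combination of coordinates is weakly lower semicontinuous, so $\mathsf V(u^*)\preceq\mathsf V^*$.

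By the definition of $m$, we have $\mathsf V^*_{tt}>0$ for some $t\le m$. By the definition of $\alpha$, we have $R_t(u^*)\ge\alpha t$ for some $t$. A positive semidefinite matrix of rank $R$ has a positive definite principal submatrix of size $R$. Hence $\mathsf V^*_{\mathcal I}\succ0$ for some $\mathcal I$ as in (b). Both claims therefore hold far enough along the subsequence, a contradiction. ∎

Fix a strategy profile. For a *fixed* transcript $\tau$, the plans $x_n^\tau$ are independent across $n$. Their means and variances always refer to the prior, and are not conditioned on $\tau$ being realized. Call $\tau$ *balanced* if $|\sum_n\mathbb Ex_n^\tau|_\infty\le\varepsilon_0N$. Let
$$G_L=\{\max_t|Y_t|\le L\}.$$

**Lemma 4 (Realized Transcripts).** *Suppose Assumption 1 holds, together with Assumption 3 in the case of price feedback. If $L=o(N)$, the probability that $G_L$ occurs and the realized transcript is not balanced is $o(1)$, uniformly over profiles.*

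*Proof.* Each coordinate of a reading has $O(N)$ possible values, so there are polynomially many possible transcripts. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ all of them satisfy
$$\Big|\sum_n(x_n^\tau-\mathbb Ex_n^\tau)\Big|_\infty\le\varepsilon_0N/2.$$
For the realized $\tau$ we have $\sum_nx_n^\tau=(Y_t)_t$, and $L\le\varepsilon_0N/2$. ∎

By Lemma 1, a lower bound $\Gamma=\Omega(L)$ with $L\to\infty$ follows once $\mathbb P(G_L)\le1/2$ for every profile.

### Proof of Proposition 1

Following any schedule gives $\mathbb E|Y_t|\le X\sqrt N$.

For the lower bound take $L=\delta\sqrt N$ with a small constant $\delta>0$. There is only one transcript. If it is not balanced, Lemma 4 gives $\mathbb P(G_L)=o(1)$. If it is balanced, Lemmas 3(a) and 2 give $\mathbb P(G_L)\le C\delta\le1/2$. ∎

### Proof of Proposition 2

**Lower Bound.** Let $L=\delta qM^\alpha$. On $G_L$, thickness gives
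$$|\tau_t|\le\frac L{\kappa q}+1\quad\text{for all }t. \tag{4}$$
Fix a balanced $\tau$ satisfying (4), and define
$$\tilde x_{nl}=x_{nl}^\tau-\frac{q\tau_l}N\,(x_{nl}^\tau)^- .$$
The vectors $\tilde x_n$ are independent. By (4) they differ uniformly by $o(1)$ from $x_n^\tau$. With $t$ and $\mathcal I$ from Lemma 3(b), it follows that
$$\sum_n\operatorname{Cov}(\tilde x_n)_{\mathcal I}\succeq(\varepsilon_0N/2)I.$$

Suppose the first $t$ realized readings are $\tau_1,\dots,\tau_t$. Then the flows in these sessions are those of $x^\tau$, and the definition of the reading gives
$$0\le\sum_n\tilde x_{nl}=Y_l-\frac{q\tau_l}Nd_l\le qX\qquad(l\le t).$$
Apply Lemma 2 to the coordinates in $\mathcal I$. This prefix is realized with probability at most $CM^{-|\mathcal I|}\le CM^{-\alpha t}$.

So every balanced transcript satisfying (4) has a prefix, of some length $t$, of probability at most $CM^{-\alpha t}$. For large $N$, at most $(3\delta M^\alpha/\kappa)^t$ prefixes of length $t$ satisfy (4). By Lemma 4,
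$$\mathbb P(G_L)\le o(1)+C\sum_{t=1}^T(3\delta/\kappa)^t,$$
where $C$ does not depend on $\delta$. This is at most $1/2$ for small $\delta$.

**Upper Bound.** For $\alpha=1$, use Proposition 1. For $\alpha<1$ we need the following lemma.

**Lemma 5 (Explosive Autoregression).** *Let $0<\alpha<1$ and $\beta=1/\alpha$. Let $v_1,\dots,v_T$ be vectors in a normed space with $\dim\operatorname{span}(v_1,\dots,v_t)\le\alpha t$ for all $t$. Fix $\varepsilon'>0$. For all large $\Lambda$ there are vectors $g_t\in\operatorname{span}(v_1,\dots,v_T)$ and scalars $a_{tl}=O(\Lambda)$ such that*
$$\|g_t-v_t\|\le\varepsilon',\qquad\Big\|g_t-\sum_{l<t}a_{tl}g_l\Big\|=O(\Lambda^{1-\beta}).$$

*Proof.* *Step 1: A basis.* Let $R$ be the dimension of the whole span, and put $t_i=\lceil i\beta\rceil$. Then $0=t_0<t_1<\dots<t_R\le T$.

Scan $v_1,v_2,\dots$ and keep each vector that is outside the span of its predecessors. This gives a basis $e_1',\dots,e_R'$. Since $i\le\alpha t$ is equivalent to $t_i\le t$, we have $v_t\in\operatorname{span}(e_i':t_i\le t)$.

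Move $v_{t_i}$ by at most $\varepsilon'/2$ along $e_i'$ so that its $e_i'$-coordinate is nonzero, and call the result $e_i$. The vectors $e_1,\dots,e_i$ span the same space as $e_1',\dots,e_i'$. For $t\notin\{t_1,\dots,t_R\}$ we can therefore write $v_t=\sum_{i:\,t_i<t}b_{ti}e_i$. None of these choices depends on $\Lambda$.

*Step 2: The perturbation.* With $e_{R+1}=0$, define
$$h_t=\begin{cases}\Lambda^{t-i\beta}e_i,&t_{i-1}<t<t_i,\\ e_i+\Lambda^{1-\beta}e_{i+1},&t=t_i,\\ 0,&t>t_R.\end{cases}$$
Put $g_{t_i}=h_{t_i}$, and put $g_t=h_t+\sum_{i:\,t_i<t}b_{ti}h_{t_i}$ for all other $t$.

An integer $t<t_i$ satisfies $t<i\beta$, so every displayed power of $\Lambda$ tends to zero. Hence $g_{t_i}\to e_i$, and $g_t\to v_t$ for the other $t$. This proves the first bound.

*Step 3: The recursion.* Call a vector depending on $\Lambda$ *$t$-known* if it equals a combination of $h_1,\dots,h_t$ with $O(1)$ coefficients, plus a vector of norm $O(\Lambda^{-\beta})$. We claim that, for $1\le i\le R$,
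$$\Lambda^{t-i\beta}e_i\ \text{ is $t$-known whenever }\ t_{i-1}\le t<t_i. \tag{5}$$
Use induction on $t$. For $t=0$ the vector has norm $O(\Lambda^{-\beta})$. For $t_{i-1}<t<t_i$ it equals $h_t$. For $t=t_{i-1}$ with $i\ge2$,
$$\Lambda^{t-i\beta}e_i=\Lambda^{t-1-(i-1)\beta}h_t-\Lambda^{t-1-(i-1)\beta}e_{i-1}.$$
The exponent on the right is negative, and the last vector is $(t-1)$-known by induction. This proves (5).

It follows that $h_t/\Lambda$ is $(t-1)$-known for every $t$. For $t>t_R$ this is trivial. For $t_{i-1}<t<t_i$ it is (5) at time $t-1$. For $t=t_i$ we have $i\beta-t\le0$ and
$$h_t/\Lambda=\Lambda^{i\beta-t}\big(\Lambda^{t-1-i\beta}e_i\big)+\Lambda^{-\beta}e_{i+1},$$
so (5) applies again.

Thus $h_t$ is a combination of earlier $h_l$ with $O(\Lambda)$ coefficients, up to an error $O(\Lambda^{1-\beta})$. The sequences $g$ and $h$ are related by a unit lower-triangular matrix that does not depend on $\Lambda$. The same property therefore holds for $g$. ∎

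We return to the upper bound. Regard $v_t=(u_{jt}-\bar u_{jt})_j$ as a bounded function of class and type, with the essential supremum norm. The Gram matrix of these functions is $\mathsf V(u)$, so the first $t$ of them span a space of dimension $R_t(u)\le\alpha t$. Lemma 5 with $\varepsilon'=\varepsilon/2$ and $\Lambda=M^\alpha$ gives (3), since $\Lambda^\beta=M$. Note that $q\Lambda\le\sqrt N$ and $\Lambda\le N^{\alpha/2}$.

Define
$$S_t=\sum_ng_t(\theta_n),\qquad U_t=S_t-\sum_{l<t}a_{tl}S_l,\qquad d_t^0=\sum_n\big(\bar u_{j(n)t}+g_t(\theta_n)\big)^-,$$
$$W=1+\max_t\max\Big\{\frac{|S_t|}{\sqrt N},\ \frac{|d_t^0-\bar d_t|}{\sqrt N},\ \frac{|U_t|}{q\Lambda}\Big\}.$$
By (3), $U_t$ is a sum of independent centered terms bounded by $Cq\Lambda/\sqrt N$. Hoeffding's inequality gives $\mathbb P(W>w)\le Ce^{-cw^2}$.

Consider the event $W\le N^{(1-\alpha)/4}$, on which $\Lambda W^2\le\sqrt N$. We show by induction on $t$ that no clipping occurs and that
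$$|Y_t|\le Cq\Lambda W,\qquad|\hat S_t-S_t|\le Cq. \tag{6}$$
The induction hypothesis gives
$$|S_t-p_t|=\Big|U_t+\sum_{l<t}a_{tl}(S_l-\hat S_l)\Big|\le Cq\Lambda W .$$
Hence $|p_t|\le C\sqrt NW=o(N)$, and there is no clipping. Since $\sum_j\bar u_j=0$, we get $Y_t=S_t-p_t$, which proves the first bound in (6).

Next, $|d_t-\bar d_t|\le|p_t|+|d_t^0-\bar d_t|\le C\sqrt NW$. Also $|q\tau_t/N-Y_t/d_t|\le q/N$. Therefore
$$|\hat S_t-S_t|=\Big|\frac{q\tau_t}N\bar d_t-Y_t\Big|\le\frac{|Y_t|}{\kappa N}|\bar d_t-d_t|+qX\le Cq\Big(\frac{\Lambda W^2}{\sqrt N}+1\Big)\le Cq.$$
This completes the induction.

Outside the event, $|Y_t|\le XN$, and this happens with probability at most $C\exp(-cN^{(1-\alpha)/2})$. Since $\mathbb EW\le C$, we obtain $\mathbb E|Y_t|\le Cq\Lambda$. Lemma 1 finishes the proof. ∎

### Proof of Proposition 3

Under (2), prosumer $n$'s payoff is a function of her type minus the charge
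$$\sum_t\big[(\rho-r_t)x_{nt}^++(c_t-\rho)x_{nt}^-\big].$$
The charge is nonnegative under every profile. No deviation can therefore gain more than her expected charge under the prescribed profile.

The term for session $t$ equals $\mathcal L_t(Y_t)\,x_{nt}^+/s_t$ if $Y_t>0$, and $\mathcal L_t(Y_t)\,x_{nt}^-/d_t$ otherwise. In both cases the denominator is at least $\kappa N$. The expected charge is at most
$$\frac X{\kappa N}\,\mathbb E\sum_t\mathcal L_t(Y_t)=O(qM^\alpha/N). \qquad∎$$

### Proof of Proposition 4

**Part (a).** Put $Q=(\varepsilon_0M^2)^{1/m}$, so that $Q\to\infty$ and $q^2Q^m=\varepsilon_0N$. Let $L=\delta q\sqrt Q$. For a set $\mathcal S$ of prosumers, define
$$V_t^{\mathcal S}(\tau)=\sum_{n\in\mathcal S}\operatorname{Var}(x_{nt}^\tau).$$
This depends only on $\tau_1,\dots,\tau_{t-1}$. We omit the superscript when $\mathcal S$ is the whole community.

*Step 1: A jump in variance.* Let $E_t$ be the event that $|Y_t|\le L$ and the realized transcript satisfies
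$$V_l\le q^2Q^{t-1}\ \text{ for all }l<t,\qquad V_t\ge q^2Q^t.$$
By Lemma 3(a), a balanced transcript has $V_t\ge q^2Q^t$ for some $t\le m$. The first such $t$ satisfies both displayed conditions. By Lemma 4,
$$\mathbb P(G_L)\le o(1)+\sum_{t\le m}\mathbb P(E_t).$$
It suffices to show that $\mathbb P(E_t)\le1/(4T)$ for small $\delta$. Fix $t\le m$.

*Step 2: A random group.* Include each prosumer in $\mathcal S$ with probability $Q^{1-t}$, independently of everything else. Let $\mathcal H_{\mathcal S}$ be the set of histories of length $t-1$ with
$$V_l^{\mathcal S}\le4Tq^2\ \text{ for all }l<t,\qquad V_t^{\mathcal S}\ge q^2Q/2.$$

Fix an outcome in $E_t$. By Markov's inequality applied to $\sum_{l<t}V_l^{\mathcal S}$, the first condition fails with probability at most $1/4$.

The variable $V_t^{\mathcal S}$ has mean at least $q^2Q$, and its variance is at most $X^2$ times its mean. By Chebyshev's inequality, the second condition fails with probability at most $4X^2/(q^2Q)\le1/4$. Therefore
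$$\mathbb P(E_t)\le2\max_{\mathcal S}\ \mathbb P\big((\tau_1,\dots,\tau_{t-1})\in\mathcal H_{\mathcal S},\ |Y_t|\le L\big). \tag{7}$$

*Step 3: The group has few likely histories.* Fix $\mathcal S$, and condition on all types and coins outside $\mathcal S$. For a fixed history $h$ of length $l-1$, let
$$\Phi(h)=\Big(q^{-1}\sum_nf_i(x_{nl}^h)\Big)_{i\le D},$$
and let $\mu(h)$ be its conditional mean. The statistics are Lipschitz, so $\operatorname{Var}f_i(x)\le C\operatorname{Var}x$. If $V_l^{\mathcal S}(h)\le4Tq^2$, Chebyshev's inequality gives
$$\mathbb P\big(|\Phi(h)-\mu(h)|_\infty>w\big)\le C_0/w^2 \tag{8}$$
for a constant $C_0$.

Set $n_0=1$. Recursively choose constants $w_l$ and $n_l$ with
$$n_{l-1}C_0/w_l^2\le1/(16T^2),\qquad n_l=n_{l-1}(2w_l+3)^D.$$
Call a history *typical* if each of its readings satisfies $|\tau_l-\mu(\tau_1,\dots,\tau_{l-1})|_\infty\le w_l+1$. Given the conditioning, the typical histories of length $l$ form a fixed set with at most $n_l$ elements.

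Suppose the realized history lies in $\mathcal H_{\mathcal S}$ and is not typical. At its first atypical reading $l$, the event in (8) occurs with $w=w_l$ for a typical history $h$ with $V_l^{\mathcal S}(h)\le4Tq^2$. A union bound over $l$ and $h$ shows that this has probability at most $1/(16T)$.

*Step 4: The group unbalances session $t$.* For each typical $h\in\mathcal H_{\mathcal S}$, Lemma 2 applied to the members of $\mathcal S$ gives
$$\mathbb P\Big(\Big|\sum_nx_{nt}^h\Big|\le L\Big)\le\frac{CL}{q\sqrt{Q/2}}\le C\delta.$$
These bounds are uniform in the conditioning. By (7),
$$\mathbb P(E_t)\le2\Big(\frac1{16T}+n_{t-1}C\delta\Big)\le\frac1{4T}$$
for small $\delta$. Since $L=\Theta(qM^{1/m})$, part (a) follows.

**Part (b).** Take a schedule $u$ with slack $\varepsilon$ that attains $m$. Then $u_{jt}=\bar u_{jt}$ almost surely for $t<m$. Put $\eta=\varepsilon/(4\pi)$ and $\Lambda=M^{1/m}$.

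*Step 1: Encoding.* Prosumer $n$ sets $z_{nT}=u_{j(n)T}(\theta_n)$ and works backward through $t=T-1,\dots,m$.

Given $|z_{n,t+1}|\le X$, the solutions of $X\sin(z/\eta)=z_{n,t+1}$ form a nonempty closed set of period $\varepsilon/2$. She takes the nearest solutions on either side of $u_{j(n)t}(\theta_n)$ and draws $z_{nt}$ from them, with conditional mean $u_{j(n)t}(\theta_n)$. Then $|z_{nt}-u_{j(n)t}(\theta_n)|\le\varepsilon/2$, and slack gives $|z_{nt}|\le X$.

The totals $Z_t=\sum_nz_{nt}$ have mean zero and independent bounded summands.

*Step 2: Flows.* Given a public forecast $p_t$, let $\Delta_t$ be $p_t/N$ clipped to $[-\varepsilon/2,\varepsilon/2]$. Set
$$x_{nt}=\begin{cases}\bar u_{j(n)t}+\Lambda^{t-m}z_{nm}-\Delta_t,&t<m,\\ z_{nt}-\Delta_t,&t\ge m.\end{cases}$$
For large $N$, this plan is feasible by slack. Put $S_t=\Lambda^{t-m}Z_m$ for $t\le m$, and $S_t=Z_t$ for $t>m$. Then $Y_t=S_t-N\Delta_t$.

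*Step 3: Forecasts.* Let $p_1=0$. Then $\mathbb E|S_1-p_1|\le\Lambda^{1-m}X\sqrt N=Xq\Lambda$.

For $t<m$, the published volumes give an estimate $\hat Y_t$ with $|\hat Y_t-Y_t|\le q$. Set $p_{t+1}=\Lambda(N\Delta_t+\hat Y_t)$. Then $|S_{t+1}-p_{t+1}|\le q\Lambda$.

For $m\le t<T$, the encoding gives
$$S_{t+1}=X\cos\frac{\Delta_t}\eta\sum_n\sin\frac{x_{nt}}\eta+X\sin\frac{\Delta_t}\eta\sum_n\cos\frac{x_{nt}}\eta .$$
Let $p_{t+1}$ be this expression evaluated at the rounded sums. Then $|S_{t+1}-p_{t+1}|\le2Xq$.

If $\max_t|Z_t|\le\varepsilon N/4$, there is no clipping for large $N$, and $Y_t=S_t-p_t$. This condition fails with probability at most $Ce^{-cN}$. Hence $\mathbb E\sum_t|Y_t|=O(q\Lambda)$. Lemma 1 and part (a) finish the proof. ∎

### Proof of Proposition 5

A netput $x_{nt}$ determines the battery flow $\omega_{jt}+\xi_{nt}-x_{nt}$, whose absolute value is at most $B$. Members of the designated consumer class therefore always buy a fixed positive amount or more. This gives Assumption 3.

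**Part (a).** Let $m_0=\lceil B/(2\sigma)\rceil\le T$, so that
$$(m_0-1)\sigma<B/2<m_0\sigma .$$
Suppose a schedule has $R_{m_0}=0$. Its first $m_0$ flows are then almost surely constant within each class. The state of charge after session $m_0$ equals a constant plus $\sum_{t\le m_0}\xi_{nt}$. The support of this sum has diameter $2m_0\sigma>B$, which is infeasible. Every schedule thus has $R_{m_0}\ge1$, so $m\le m_0$ and $\alpha\ge1/m_0$.

Conversely, let each prosumer trade $\omega_{jt}$, and add the sum of her last $m_0$ shocks whenever $m_0$ divides $t$. This plan has the following properties:

- The state of charge stays within $(m_0-1)\sigma$ of $B/2$.
- Battery flows are at most $(m_0-1)\sigma$ in absolute value.
- Netputs are at most $|\omega_{jt}|+m_0\sigma$ in absolute value.

All constraints hold with a uniform margin, and the expected flows sum to zero. This is therefore a schedule with slack, and it has $R_t=\lfloor t/m_0\rfloor$. Hence $m=m_0$, $\alpha=1/m_0$, and Assumptions 1 and 2 hold. The rates follow from Propositions 1, 2 and 4.

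**Part (b).** Let $u$ be any schedule, and let $z\ne0$ be supported on the last $k$ sessions. The support of $z\cdot\xi_n$ contains $\pm\sigma|z|_1$. The variable $z\cdot(u_j-\omega_j)$ differs from $z\cdot\xi_n$ by at most $B|z|_1<\sigma|z|_1$, so it is not constant. The block of $\mathsf V(u)$ on the last $k$ sessions is thus positive definite. This gives $\alpha\ge k/T$ and $m\le T-k+1$.

The schedule that leaves the battery idle has slack and has $R_t=(t-T+k)^+$. It attains both bounds, which also verifies Assumptions 1 and 2. ∎
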